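# Minimax Spline Estimation for a Generalized Additive Coefficient Model under Arbitrary Bounded Designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The standard convergence theory for the generalized additive coefficient model requires the tuning variables to have a density bounded away from zero on a rectangle, and the linear covariates to be conditionally non-degenerate. We remove both conditions. We assume bounded covariates, a bounded conditional variance, a twice continuously differentiable increasing link, and components with a known number $m\ge2$ of square integrable derivatives. For every covariate distribution, we give a formula for the minimax $L_2$ rate of each component over a Sobolev ball. One two-step spline estimator attains all these rates in probability, without knowing the distribution and without logarithmic loss. The formula is then evaluated for non-degenerate linear covariates and a density bounded above and below on a non-rectangular support. The rate is $n^{-m/(2m+1)}$ on every John domain. On a family of supports with a cusp, we find the exact rate and the threshold at which it becomes slower.

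*Key words:* concurvity, generalized additive models, John domain, leverage, minimax rate, penalized quasi-likelihood, spline approximation

## 1. Introduction

In a generalized linear model, each covariate acts through a constant coefficient. The generalized additive coefficient model (GACM) of Xue & Liang (2010) replaces these constants by additive functions of tuning variables $\mathbf X$. It thereby includes generalized additive and varying coefficient models. The main theorem of that paper concerns components with $p+1$ continuous derivatives. It shows that spline maximum likelihood estimates the predictor and every component at the $L_2$ rate $n^{-(p+1)/(2p+3)}$.

The theorem places two strong conditions on the design. The density of $\mathbf X$ must be bounded above and below on a whole rectangle, and the linear covariates $\mathbf T$ must be uniformly non-degenerate given $\mathbf X$. These conditions are restrictive. In the Leishmaniasis study that motivated the model, the tuning variables are the coordinates of health zones in a city, and a city is seldom rectangular. The conditions yield an inequality, going back to Stone (1985), that bounds each component by the predictor. When this inequality fails, recovering the components is an ill-posed inverse problem observed through a non-linear link.

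In this paper, we determine the minimax rate of each component under every bounded design, for Sobolev smoothness $m=p+1\ge2$. We also construct a single spline estimator that attains these rates without knowledge of the design distribution. That distribution may be discrete, singular or nearly collinear, and may change with $n$. Under the conditions of Xue & Liang (2010) with $p\ge1$, our estimator has their rate for the functions and the root-$n$ rate for the constants. These rates persist when the rectangle is replaced by any convex or Lipschitz domain, but the rate for the components can deteriorate at a cusp. Some change of estimator is needed, as the unpenalized likelihood can fail to determine the components even on a simplex.

Spline methods for related models were developed by Stone (1985, 1986), Huang (1998) and Xue & Yang (2006). For the GACM, Lee *et al.* (2012) studied smooth backfitting, and Ma *et al.* (2015) obtained oracle efficiency, confidence bands and root-$n$ estimation of the constants. These analyses keep a lower bound on the design density, as does the recent minimax theory of Ferrere *et al.* (2026) for additive regression. In the least squares case, Wahl (2014) instead assumes a positive angle between the component spaces, which is a form of Stone's inequality. The fitted values alone can be handled without such conditions (van de Geer, 2000; Li *et al.*, 2025), but this does not give rates for the components. Weill & Wang (2026) treat the related problem of covariate shift for penalized kernel generalized linear models.

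The closest design-by-design results concern the identity link. Following Pinsker (1980) and Donoho (1994), Juditsky & Nemirovski (2018) proved near-optimality of linear estimators for a fixed design. Pathak *et al.* (2024) characterized the minimax risk over an ellipsoid under a random design, through an optimized expectation of a random matrix functional. Their estimator depends on the design law. Thus the existence of such a characterization for linear models is not new. What we add is the non-linear link, a rate that depends only on population quadratic forms and is attained without knowing them, and its evaluation on non-rectangular supports. The main tool is a design-free bound on the sum of squared leverages. It lets us linearize the likelihood equation even when the estimator is not uniformly consistent.

Section 2 describes the model and defines the rate. Section 3 constructs the estimator and states matching upper and lower bounds. Section 4 evaluates the rate for specific designs, and section 5 concludes. The assumptions, lemmas and proofs are collected in the Appendix.

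## 2. The model

Consider the exponential family
$$
\exp[B(\eta)y-\Lambda\{B(\eta)\}]\,\rho(\mathrm dy),\qquad \Lambda(u)=\log\int e^{uy}\rho(\mathrm dy),
$$
with mean $A(\eta)=\Lambda'\{B(\eta)\}$. We observe $n$ independent copies of $(Y,\mathbf Z)$, where $\mathbf Z=(\mathbf X,\mathbf T)$ has law $P$ on $\mathcal Z=[0,1]^{d_2}\times[-1,1]^{d_1}$. The GACM states that
$$
E(Y\mid \mathbf Z)=A\{\eta(\mathbf Z)\},\qquad 
\eta(\mathbf x,\mathbf t)=\sum_{l=1}^{d_1}\Big\{\alpha_{l0}+\sum_{s=1}^{d_2}\alpha_{ls}(x_s)\Big\}t_l, \tag{1}
$$
with $E\alpha_{ls}(X_s)=0$. Only the lower bound will require $Y$ to follow the exponential family. We write $\|\cdot\|$ for the $L_2(P)$ norm, and $E_n$ and $\|\cdot\|_n$ for the empirical mean and norm.

It is convenient to use a parameter space that does not involve $P$. Let $W$ be the Sobolev space of functions on $[0,1]$ with $m$ square integrable derivatives. Let $\mathcal H$ be the space of arrays $v=(v_{ls})$ with entries in $W$, and put
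$$
\eta_v(\mathbf x,\mathbf t)=\sum_{l,s}v_{ls}(x_s)t_l,\qquad 
J(v)=\sum_{l,s}\Big\{\sum_{k=0}^{m-1}v_{ls}^{(k)}(0)^2+\int_0^1 (v_{ls}^{(m)})^2\Big\}.
$$
Then $\eta=\eta_\theta$, for example with $\theta_{ls}=\alpha_{ls}+\alpha_{l0}/d_2$. The targets $\eta$, $\alpha_{l0}$ and $\alpha_{ls}$ are the images of $\theta$ under the linear maps
$$
\Psi_\eta v=\eta_v,\qquad \Psi_{l0}v=\sum_sEv_{ls}(X_s),\qquad \Psi_{ls}v=v_{ls}-Ev_{ls}(X_s).
$$
We index these $1+d_1+d_1d_2$ targets by $a\in\mathcal I$ and set $L_a(v)=\|\Psi_av\|^2$.

For a quadratic form $S$, let $S(u,v)$ denote the associated bilinear form. For quadratic forms $L\ge0$ and $S\ge J$, define
$$
R(L,S)=\sup\frac{\sum_{j=1}^kL(v_j)}{1+\sum_{j=1}^kJ(v_j)}, \tag{2}
$$
where the supremum is over all $k\ge 1$ and all $S$-orthonormal $v_1,\dots,v_k\in\mathcal H$. The rate for target $a$ is defined by
$$
r_{n,a}^2=R(L_a,\Sigma),\qquad \Sigma(v)=J(v)+n\|\eta_v\|^2. \tag{3}
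$$
A $\Sigma$-orthonormal system consists of perturbations that are individually hard to detect. The ratio in (2) is their total loss after they are scaled to share one smoothness budget.

## 3. Polynomial spline estimation

Take any integer $N_n\ge\max\{m,n^{1/(2m-1)}\}$. Let $\mathcal H_n\subset\mathcal H$ consist of the arrays whose entries are splines of degree $2m-1$ with simple knots at the points $j/N_n$. The sample versions of the quantities in section 2 are as follows:

- $\hat\Sigma(v)=J(v)+n\|\eta_v\|_n^2$;
- $\hat\Psi_a$ is $\Psi_a$ with $E_n$ in place of $E$, and $\hat L_a(v)=\|\hat\Psi_av\|_n^2$;
- $\hat R(L)$ is $R(L,\hat\Sigma)$ with the supremum restricted to systems in $\mathcal H_n$.

The first step is a lightly penalized fit. With $\mathcal A(u)=\int_0^uA$, let
$$
\tilde\theta=\arg\max_{v\in\mathcal H_n}\ \sum_{i=1}^n\big[Y_i\eta_v(\mathbf Z_i)-\mathcal A\{\eta_v(\mathbf Z_i)\}\big]-\tfrac12J(v). \tag{4}
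$$
For a canonical link the sum is the log-likelihood up to a constant. Otherwise it is a quasi-likelihood. The criterion is strictly concave and tends to $-\infty$ at infinity, so $\tilde\theta$ exists and is unique for every sample.

The second step smooths $\tilde\theta$ by an amount determined by the observed design. Put
$$
\hat L=\frac1{|\mathcal I|}\sum_{a\in\mathcal I}\frac{\hat L_a}{\hat R(\hat L_a)+1/n}.
$$
Let $\{\phi_j\}$ be a $\hat\Sigma$-orthonormal basis of $\mathcal H_n$ that diagonalizes $\hat L-J$, with eigenvalues $\zeta_j$. Define
$$
M(v)=\sum_j\max(\zeta_j,0)\,\hat\Sigma(\phi_j,v)^2,\qquad 
\hat\theta=\arg\min_{v\in\mathcal H_n}\{M(v-\tilde\theta)+J(v)\}. \tag{5}
$$
The estimators are $\hat\eta=\eta_{\hat\theta}$, $\hat\alpha_{l0}=\hat\Psi_{l0}\hat\theta$ and $\hat\alpha_{ls}=\hat\Psi_{ls}\hat\theta$. They are related to one another as in (1).

Resmoothing an undersmoothed fit is a familiar device in additive models (Horowitz *et al.*, 2006). The form of (5) follows the optimal recovery principle of dominating the loss by a data term plus a smoothness term (Melkman & Micchelli, 1979).

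**Theorem 1**

*Suppose that assumptions* (A1)–(A4) *in the Appendix hold; in particular, $m\ge2$. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, with probability at least $1-\varepsilon$,*
$$
\|\hat\eta-\eta\|\le C_\varepsilon(r_{n,\eta}+n^{-1/2}),
$$
*and, for all $l$ and $s$,*
$$
|\hat\alpha_{l0}-\alpha_{l0}|\le C_\varepsilon(r_{n,l0}+n^{-1/2}),\qquad 
\|\hat\alpha_{ls}-\alpha_{ls}\|\le C_\varepsilon(r_{n,ls}+n^{-1/2}).
$$
*The constant depends only on $\varepsilon,A,m,d_1,d_2$ and the bounds $K,\sigma$ in* (A3) *and* (A4)*. It does not depend on $n$, $N_n$ or $P$.*

No estimator improves on $r_{n,a}$, even with knowledge of the design distribution.

**Theorem 2**

*Assume* (A1) *and* (A2)*, fix $K>0$, and let $Y$ given $\mathbf Z$ follow the exponential family with parameter $\eta_\theta(\mathbf Z)$. There is a constant $c>0$, independent of $n$ and $P$, such that for every $a\in\mathcal I$ and every estimator $\check\psi$, possibly depending on $P$,*
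$$
\sup_{J(\theta)\le K^2}\Pr{}_\theta\big(\|\check\psi-\Psi_a\theta\|\ge c\,r_{n,a}\big)\ge\frac1{16}.
$$

Lemma A.1(a) gives $r_{n,a}^2\ge L_a(v)/\{CnJ(v)\}$ for every $v\ne0$. Hence, for fixed $P$, the term $n^{-1/2}$ in theorem 1 can be absorbed into the constant, except in the trivial case $L_a\equiv0$. Thus $r_{n,a}$ is the minimax rate under each design.

### 3.1. Knots and computation

The number of knots need only exceed the stated lower bound, so it does not have to be selected. The procedure does not use $K$ or $\sigma$. In a B-spline basis, all the quadratic forms are matrices. By (2), $\hat R(L)\le\mu$ if and only if $\sum_j(L-\mu J)(v_j)\le\mu$ for every $\hat\Sigma$-orthonormal system in $\mathcal H_n$. Hence $\hat R(L)$ is the unique root $\mu\ge0$ of
$$
\mu=\text{sum of the positive eigenvalues of }\ \hat\Sigma^{-1/2}(L-\mu J)\hat\Sigma^{-1/2}.
$$
The right-hand side is non-increasing in $\mu$, so bisection applies. Only one likelihood maximization is required, and (5) is a linear system.

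## 4. Rates under specific designs

We say that $\mathbf X$ is *regular on* an open set $\Omega\subset[0,1]^{d_2}$ if it has a density that vanishes outside $\Omega$ and is bounded away from zero and infinity on $\Omega$.

A bounded connected open set $\Omega$ is a *John domain* if there are $\mathbf x_0\in\Omega$ and $c>0$ with the following property. From each point of $\Omega$ there is a curve $\Gamma$ to $\mathbf x_0$, parametrized by arc length, with $\operatorname{dist}\{\Gamma(t),\partial\Omega\}\ge ct$. All bounded convex domains and bounded Lipschitz domains are John domains.

**Theorem 3**

*Assume* (A2)*.*

(i) *For every $P$, $r_{n,\eta}\le Cn^{-m/(2m+1)}$, with $C$ independent of $P$. For fixed $P$, $r_{n,ls}\to0$ if and only if $\alpha_{ls}$ is identified, in the sense that $\|\eta_v\|=0$ implies $L_{ls}(v)=0$ for $v\in\mathcal H$.*

(ii) *Under the non-degeneracy condition* (A5)*, $r_{n,l0}\asymp n^{-1/2}$, whatever the law of $\mathbf X$.*

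(iii) *Under* (A5)*, if $\mathbf X$ is regular on a John domain, then $r_{n,ls}\asymp n^{-m/(2m+1)}$.*

The setting of Xue & Liang (2010, theorem 1) with $p\ge1$ is the case $m=p+1$ and $\Omega=(0,1)^{d_2}$. Their estimator does not cover all the designs in (iii). Let $\mathbf X$ be uniform on the simplex $\{x_s>0,\ \sum_s x_s<1\}$ with $d_2>2p+3$. With their knots, the last knot interval of $X_1$ has probability $O(n^{-d_2/(2p+3)})$, so it is empty with probability tending to one. Any multiple of the last truncated power function can then be added to an estimate of $\alpha_{l1}$ without changing the likelihood.

Beyond John domains, the minimax rate itself can change. For $\kappa>1$ and $d_2\ge2$, let
$$
\Omega_\kappa=\big\{\mathbf x\in(0,1)^{d_2}:\ \max_sx_s-\min_sx_s<(\min_sx_s)^\kappa\big\}.
$$
On this support, the tuning variables become nearly equal as they approach zero.

**Theorem 4**

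*Assume* (A2) *and* (A5)*, let $\mathbf X$ be regular on $\Omega_\kappa$, and put $\gamma=\kappa(d_2-1)$. Then, for all $l$ and $s$,*
$$
r_{n,ls}^2\asymp n^{-2m/(2m+1)}+n^{-(2m+\gamma)/(2m+\gamma+2\kappa-2)}.
$$
*In particular, $r_{n,ls}\asymp n^{-m/(2m+1)}$ if and only if $\kappa(4m+1-d_2)\le6m$.*

For $m=d_2=2$ the threshold is $\kappa=12/7$, and a quadratic cusp slows the rate from $n^{-2/5}$ to $n^{-3/8}$. The proof also shows that Stone's inequality $L_{ls}(v)\le C\|\eta_v\|^2$ fails for every $\kappa>1$. That inequality is therefore sufficient but not necessary for the univariate rate.

## 5. Conclusions

For bounded covariates and known Sobolev smoothness $m\ge2$, formula (3) gives the minimax rate for every part of a GACM under every design, and the estimator (4)–(5) attains it. The user need not know the support of the covariates or how strongly they are dependent. The bounds hold in probability and are sharp up to constants, for fixed $d_1$ and $d_2$. The case $m=1$, which corresponds to the piecewise constant fit in Xue & Liang (2010), is not covered. We have not studied adaptation to $m$ or numerical performance.

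## Appendix

### A.1. Notation and assumptions

(A1) *The measure $\rho$ is not concentrated at one point. The function $B$ is twice continuously differentiable on $\mathbb R$, $B'>0$, and $\Lambda\circ B$ is finite.*

(A2) *The covariate vector $\mathbf Z$ takes values in $\mathcal Z=[0,1]^{d_2}\times[-1,1]^{d_1}$.*

(A3) *The smoothness $m$ is an integer with $m\ge2$. Model* (1) *holds with targets $\Psi_a\theta$, where $\theta\in\mathcal H$ and $J(\theta)\le K^2$.*

(A4) *Almost surely, $\operatorname{var}(Y\mid\mathbf Z)\le\sigma^2$.*

The next condition is used only for the results of section 4.

(A5) *Almost surely, the smallest eigenvalue of $E(\mathbf T\mathbf T^{\mathrm T}\mid\mathbf X)$ is at least $c_0>0$.*

For $p\ge1$, (A1)–(A5) follow from conditions (C1), (C3), (C6), (C7) and (C5) of Xue & Liang (2010), respectively. Their concavity condition (C2), density condition (C4) and knot condition (C8) are not used. Under (A1), the range of $B$ is an open interval on which $\Lambda$ is smooth and $\Lambda''>0$. Thus $A$ is twice continuously differentiable and $A'>0$.

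The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$ or $N_n$. They depend on $P$ only in the proofs of theorem 3(ii), (iii) and theorem 4. We also write $J(g)$ for the contribution to $J$ of a single function $g\in W$.

Taylor's formula gives
$$
\|v_{ls}\|_\infty^2+\|\eta_v\|_\infty^2\le CJ(v). \tag{6}
$$
Suppose that $g\in W$ has $m$ zeros, counted with multiplicity, in a closed interval $I$. By Rolle's theorem, each of $g,\dots,g^{(m-1)}$ vanishes somewhere in $I$. Repeated integration then gives
$$
\sup_Ig^2\le|I|^{2m-1}\int_I(g^{(m)})^2. \tag{7}
$$

For a finite measure $\nu$ on $\mathcal Z$, with total mass $|\nu|$, define
$$
\Sigma_\nu(v)=J(v)+\int\eta_v^2\,\mathrm d\nu,\qquad 
\tau_\nu(\mathbf z)=\sup_{v\ne0}\frac{\eta_v(\mathbf z)^2}{\Sigma_\nu(v)}.
$$
The function $\tau_\nu$ is a ridge leverage score (Alaoui & Mahoney, 2015). By Parseval's identity, $\tau_\nu=\sum_j\eta_{e_j}^2$ for every $\Sigma_\nu$-orthonormal basis $\{e_j\}$ of $\mathcal H$.

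### A.2. Technical lemmas

**Lemma A.1**

*The functional $R(L,S)$ is monotone, subadditive and positively homogeneous in $L$, as is $\hat R(L)$, and $R(J,S)\le1$. In addition:*

(a) *$R(L,S)\ge L(v)/\{2S(v)\}$ for all $v\neq0$.*

(b) *If $S\le DS'$ with $D\ge1$, then $R(L,S')\le DR(L,S)$.*

(c) *If $L\le\delta S$ on $\mathcal H$ and $L\le\delta'J$ on a subspace of codimension at most $k$, then $R(L,S)\le k\delta+\delta'$.*

(d) *If $L=\sum_i\ell_i^2$ for linear functionals with $\ell_i^2\le\delta_iS$, then $R(L,S)\le\sum_i\delta_i$.*

*Proof.* The first assertions follow directly from (2). For (a), use a system of one vector and $J\le S$. Part (d) is Bessel's inequality.

Both sums in (2) are traces, so they depend only on the span $U$ of the system. For (c), choose an $S$-orthonormal basis of $U$ with all but at most $k$ members in the given subspace.

For (b), choose an $S'$-orthonormal basis $\{v_j\}$ of $U$ that is also $S$-orthogonal. Then $v_j=b_j^{1/2}u_j$, where $\{u_j\}$ is $S$-orthonormal and $0<b_j\le D$. Put $\mu=R(L,S)$. Applying (2) to those $u_j$ for which $(L-\mu J)(u_j)>0$ gives
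$$
\sum_j(L-\mu J)(v_j)\le D\sum_j\max\{(L-\mu J)(u_j),0\}\le D\mu .
$$
Hence $\sum_jL(v_j)\le D\mu\{1+\sum_jJ(v_j)\}$. ∎

The next lemma uses a partition adapted to the measure, in the manner of Birman & Solomjak (1967).

**Lemma A.2**

*For every finite measure $\nu$ and integer $k\ge1$, there is a closed subspace of $\mathcal H$ of codimension at most $Ck$ on which*
$$
\sum_{l,s}\int v_{ls}(x_s)^2\,\mathrm d\nu\le|\nu|k^{-2m}J(v).
$$
*Consequently, if $L\le\delta\Sigma$ and $L(v)\le C_1\sum_{l,s}Ev_{ls}(X_s)^2$ for all $v$, then*
$$
R(L,\Sigma)\le Ck\delta+C_1k^{-2m}\quad\text{for all }k\ge1. \tag{8}
$$

*Proof.* For each $s$, mark the points $j/k$ and the $j/k$-quantiles of the marginal of $x_s$. The open intervals between consecutive marks have length at most $1/k$ and mass at most $|\nu|/k$. Require each $v_{ls}$ and its first $m-1$ derivatives to vanish at the marks. Apply (7) on each interval and sum. Taking $\nu=P$ and using lemma A.1(c) gives (8). ∎

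Under an arbitrary design, the largest leverage need not be small. The following lemma shows that large leverages are always rare.

**Lemma A.3**

*Let $m\ge2$. There are constants $\tau_0$ and $C$ such that, for every finite measure $\nu$ and every $t>0$,*
$$
\tau_\nu\le\tau_0,\qquad \nu\{\tau_\nu>t\}\le Ct^{-2m/(2m-1)},\qquad \int\tau_\nu^2\,\mathrm d\nu\le C.
$$

*Proof.* The first bound follows from (6). Note that $\eta_v^2\le d_1d_2\sum_{l,s} v_{ls}^2$. By lemma A.2, (6) and the min–max principle, the form $\int\eta_v^2\,\mathrm d\nu$ is compact relative to $J$, with eigenvalues $\lambda_j\le C|\nu|j^{-2m}$. Parseval's identity in the eigenbasis gives
$$
\int\tau_\nu\,\mathrm d\nu=\sum_j\frac{\lambda_j}{1+\lambda_j}\le\int_0^\infty\min(1,C|\nu|x^{-2m})\,\mathrm dx\le C|\nu|^{1/(2m)}. \tag{9}
$$
Let $\nu_t$ be the restriction of $\nu$ to $\{\tau_\nu>t\}$. As $\Sigma_{\nu_t}\le\Sigma_\nu$, we have $\tau_{\nu_t}\ge\tau_\nu$. Applying (9) to $\nu_t$ yields
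$$
t|\nu_t|\le\int\tau_{\nu_t}\,\mathrm d\nu_t\le C|\nu_t|^{1/(2m)},
$$
which is the second bound. Finally, $\int\tau_\nu^2\,\mathrm d\nu=\int_0^{\tau_0}2t|\nu_t|\,\mathrm dt\le C$, because $2m/(2m-1)<2$. ∎

**Lemma A.4**

*Assume* (A2) *and $m\ge2$. For each $\varepsilon>0$ there is a constant $D\ge1$, independent of $n$ and $P$, such that the following hold with probability at least $1-\varepsilon$. On all of $\mathcal H$, and for all $a\in\mathcal I$,*
$$
D^{-1}\Sigma\le\hat\Sigma\le D\Sigma,\qquad L_a\le D(\hat L_a+J/n),\qquad \hat L_a\le D(L_a+J/n).
$$
*Also, $\{(E_n-E)g(X_s)\}^2\le DJ(g)/n$ for all $g\in W$ and all $s$.*

*Proof.* We combine lemma A.3 with a Hilbert–Schmidt bound of the kind used by Caponnetto & De Vito (2007). For $\lambda\ge1$, let $\nu=nP/\lambda$ and $\nu'=\lambda^{-1}\sum_i\delta_{\mathbf Z_i}$. Take a $\Sigma_\nu$-orthonormal basis $\{e_j\}$ and put $G_{jk}=\int\eta_{e_j}\eta_{e_k}\,\mathrm d(\nu'-\nu)$. Then
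$$
E\sum_{j,k}G_{jk}^2\le\frac n{\lambda^2}E\tau_\nu(\mathbf Z)^2=\frac1\lambda\int\tau_\nu^2\,\mathrm d\nu\le\frac C\lambda .
$$
Thus $|\Sigma_{\nu'}-\Sigma_\nu|\le\Sigma_\nu/2$ with probability at least $1-4C/\lambda$. Since $\Sigma_\nu\le\Sigma\le\lambda\Sigma_\nu$ and $\Sigma_{\nu'}\le\hat\Sigma\le\lambda\Sigma_{\nu'}$, the forms $\Sigma$ and $\hat\Sigma$ are then within a factor $2\lambda$ of each other. Taking $\lambda$ large proves the first assertion and the two comparisons for $a=\eta$.

Apply this result to the model with the single tuning variable $X_s$ and $T\equiv1$. It compares $J(g)+nEg^2$ with $J(g)+nE_ng^2$, simultaneously for all $g\in W$. Insert $g-E_ng$ and $g-Eg$. By (6), the value of $J$ at either function is at most $CJ(g)$. As a variance is at most the mean square about any constant, the comparisons for $a=ls$ follow.

Finally, let $\{g_j\}$ be a $J$-orthonormal basis of $W$. By (6), $\sum_jg_j^2\le C$, so
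$$
E\sup_{g\ne0}\frac{\{(E_n-E)g(X_s)\}^2}{J(g)}=\frac1n\sum_j\operatorname{var}g_j(X_s)\le\frac Cn .
$$
Markov's inequality gives the last assertion, which implies the comparisons for $a=l0$. A union bound over these finitely many events completes the proof. ∎

### A.3. Proof of theorem 1

Let $\theta^*$ be the $J$-orthogonal projection of $\theta$ on $\mathcal H_n$, so that $J(\theta^*)\le K^2$. Put $\epsilon_i=Y_i-A\{\eta(\mathbf Z_i)\}$, $w_i=A'\{\eta(\mathbf Z_i)\}$ and
$$
\hat\Sigma_w(v)=J(v)+\sum_iw_i\eta_v(\mathbf Z_i)^2.
$$
By (6), $c\le w_i\le C$, and so $c\hat\Sigma\le\hat\Sigma_w\le C\hat\Sigma$. Define the linear noise term $\xi\in\mathcal H_n$ by
$$
\hat\Sigma_w(\xi,v)=\sum_i\epsilon_i\eta_v(\mathbf Z_i)\quad\text{for all }v\in\mathcal H_n, \tag{10}
$$
and write $\tilde\theta=\theta^*+\xi+\Delta$.

Let $E_Z$ denote expectation given the design. Every linear functional $\ell$ on $\mathcal H_n$ that depends only on the design satisfies
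$$
\ell^2\le\delta\hat\Sigma\quad\Longrightarrow\quad E_Z\,\ell(\xi)^2\le C\delta. \tag{11}
$$
Indeed, $\ell=\hat\Sigma_w(u,\cdot)$ for some $u$ with $\hat\Sigma_w(u)\le C\delta$. By (10) and (A4), $E_Z\ell(\xi)^2\le\sigma^2\sum_i\eta_u(\mathbf Z_i)^2\le C\delta$.

*Step 1 (the approximation error).* Let $e=\theta_{ls}-\theta^*_{ls}$. Taylor's formula states that $e(x)=J(e,q_x)$, where $q_x^{(k)}(0)=x^k/k!$ for $k<m$ and $q_x^{(m)}(u)=(x-u)_+^{m-1}/(m-1)!$. If $x=j/N_n$ with $0\le j\le N_n$, then $q_x$ belongs to the spline space, so $e(x)=0$. Every point of $[0,1]$ lies in an interval of length $(m-1)/N_n$ that contains $m$ such zeros. By (7), $\|e\|_\infty^2\le CN_n^{1-2m}\le C/n$. Therefore
$$
\|\eta_{\theta^*}-\eta\|_\infty^2\le C/n,\qquad L_a(\theta^*-\theta)\le C/n\quad(a\in\mathcal I). \tag{12}
$$

*Step 2 (the estimation error).* By subadditivity and homogeneity, $\hat R(\hat L)\le1$. Applying (2) to the $\phi_j$ with $\zeta_j>0$ gives $\sum_j\max(\zeta_j,0)\le1$. Hence $M\le\hat\Sigma$, and $E_ZM(\xi)\le C$ by (11). By construction, $\hat L\le M+J$ on $\mathcal H_n$.

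The criterion in (5) is non-negative, and its value at $v$ exceeds its minimum by exactly $(M+J)(v-\hat\theta)$. Taking $v=\theta^*$ gives
$$
(M+J)(\hat\theta-\theta^*)\le M(\tilde\theta-\theta^*)+J(\theta^*)\le2M(\xi)+2\hat\Sigma(\Delta)+K^2.
$$
Lemmas A.5 and A.6 below show that $\hat\Sigma(\Delta)$ is bounded in probability, uniformly over designs. Thus, with probability at least $1-\varepsilon/2$,
$$
\hat L(\hat\theta-\theta^*)+J(\hat\theta-\theta^*)\le C_\varepsilon. \tag{13}
$$

*Step 3 (return to population norms).* Work on the intersection of (13) with the event of lemma A.4 at level $\varepsilon/2$. Lemma A.1 gives
$$
\hat R(\hat L_a)\le R(\hat L_a,\hat\Sigma)\le D\{R(L_a,\hat\Sigma)+1/n\}\le D^2(r_{n,a}^2+1/n).
$$
By (13) and the definition of $\hat L$, we obtain $\hat L_a(\hat\theta-\theta^*)\le C_\varepsilon(r_{n,a}^2+1/n)$. Lemma A.4, (12) and (13) then give the same bound for $L_a(\hat\theta-\theta)$, with a larger constant. Finally, $J(\hat\theta)\le C_\varepsilon$, so the last assertion of lemma A.4 gives $\|\hat\Psi_a\hat\theta-\Psi_a\hat\theta\|^2\le C_\varepsilon/n$. The theorem follows from the triangle inequality. ∎

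It remains to prove the two lemmas used in step 2. Write $\xi_i=\eta_\xi(\mathbf Z_i)$ and $\Delta_i=\eta_\Delta(\mathbf Z_i)$.

**Lemma A.5**

*Under* (A1)–(A4)*, $E_Z\{(\sum_i\xi_i^4)^{1/2}\}\le C$.*

*Proof.* Let $\tau_i=\tau_\nu(\mathbf Z_i)$ for $\nu=\sum_i\delta_{\mathbf Z_i}$. If $\tau_i=0$, then $\xi_i=0$. Divide the other indices into the blocks
$$
\mathcal B_k=\{i:\tau_02^{-(k+1)(2m-1)}<\tau_i\le\tau_02^{-k(2m-1)}\},\qquad k\ge0.
$$
Lemma A.3 gives $|\mathcal B_k|\le C2^{2mk}$. By (11), $E_Z\xi_i^2\le C\tau_i$, and so
$$
E_Z\sum_{i\in\mathcal B_k}\xi_i^2\le C2^k. \tag{14}
$$

Let $V_j\subset\mathcal H_n$ consist of the arrays whose entries vanish, with their first $m-1$ derivatives, at all multiples of $2^{-j}$. These spaces decrease in $j$, and they equal $\{0\}$ for large $j$ because $\mathcal H_n$ is finite dimensional. By (7),
$$
\|\eta_v\|_\infty^2\le C2^{-j(2m-1)}\hat\Sigma(v)\quad\text{for }v\in V_j.
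$$
Let $\Pi_j$ be the $\hat\Sigma$-orthogonal projection of $\mathcal H_n$ on the orthogonal complement of $V_j$. Its rank is at most $C2^j$, so (11) gives $E_Z\hat\Sigma(\Pi_j\xi)\le C2^j$.

Now write $\xi=\Pi_k\xi+\sum_{j\ge k}(\Pi_{j+1}-\Pi_j)\xi$. The $j$th summand lies in $V_j$, and its $\hat\Sigma$-norm is at most that of $\Pi_{j+1}\xi$. Bound the first term by the leverage and the others by the last display. This gives
$$
\max_{i\in\mathcal B_k}|\xi_i|\le C\sum_{j\ge k}2^{-j(m-1/2)}\hat\Sigma(\Pi_{j+1}\xi)^{1/2}.
$$
By Minkowski's inequality, $(E_Z\max_{\mathcal B_k}\xi_i^2)^{1/2}\le C2^{-k(m-1)}$. Combining this with (14) and the Cauchy–Schwarz inequality,
$$
E_Z\Big\{\Big(\sum_i\xi_i^4\Big)^{1/2}\Big\}\le\sum_kE_Z\Big\{\max_{\mathcal B_k}|\xi_i|\Big(\sum_{\mathcal B_k}\xi_i^2\Big)^{1/2}\Big\}\le C\sum_{k\ge0}2^{-k(m-3/2)}.
$$
The series converges because $m\ge2$. ∎

**Lemma A.6**

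*Assume* (A1)–(A3)*. For each $H>0$ there is a constant $C_H$ such that $\sum_i\xi_i^4\le H$ implies $\hat\Sigma(\Delta)\le C_H$.*

*Proof.* Constants in this proof may depend on $H$. Put
$$
b_i=\eta_{\theta^*}(\mathbf Z_i)+\xi_i,\qquad e_i=A(b_i)-A\{\eta(\mathbf Z_i)\}-w_i\xi_i.
$$
Then $|b_i|\le C$. Taylor's formula and (12) give $|e_i|\le C(n^{-1/2}+\xi_i^2)$, so $\sum_ie_i^2\le C$.

The first-order condition for (4) in the direction $\Delta$ is $\sum_i\{Y_i-A(b_i+\Delta_i)\}\Delta_i=J(\tilde\theta,\Delta)$. Subtracting (10) with $v=\Delta$, we get
$$
J(\Delta)+\sum_i\{A(b_i+\Delta_i)-A(b_i)\}\Delta_i=-\sum_ie_i\Delta_i-J(\theta^*,\Delta). \tag{15}
$$
The function $A$ is increasing, and $A'\ge2c_1>0$ within distance one of every $b_i$. Hence the $i$th summand on the left is at least $2c_1\min(\Delta_i^2,|\Delta_i|)$. For the right-hand side, when $\Delta_i\neq0$ use $|e_i|\le c_1t+e_i^2/(4c_1t)$ with $t=\min(|\Delta_i|,1)$. This yields
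$$
|e_i\Delta_i|\le c_1\min(\Delta_i^2,|\Delta_i|)+\frac{e_i^2}{4c_1}\max(1,|\Delta_i|).
$$
By (6), $|\Delta_i|\le CJ(\Delta)^{1/2}$. Therefore (15) implies
$$
J(\Delta)+c_1\sum_i\min(\Delta_i^2,|\Delta_i|)\le C\{1+J(\Delta)^{1/2}\}.
$$
It follows in turn that $J(\Delta)\le C$, that $\max_i|\Delta_i|\le C$, and that $\sum_i\Delta_i^2\le C$. ∎

### A.4. Proof of theorem 2

We use Assouad's method (Tsybakov, 2009, chapter 2) on a hypercube most of whose vertices are admissible. Assume $r_{n,a}>0$. Choose a $\Sigma$-orthonormal system $v_1,\dots,v_k$ whose ratio in (2) is at least $r_{n,a}^2/2$. After a rotation, which leaves the ratio unchanged, the $\Psi_av_j$ are mutually orthogonal. Put $Q=1+\sum_jJ(v_j)$ and, for $\omega\in\{-1,1\}^k$,
$$
\theta_\omega=\delta Q^{-1/2}\sum_j\omega_jv_j,\qquad q_j=\delta^2L_a(v_j)/Q,\qquad q=\sum_jq_j\ge\delta^2r_{n,a}^2/2.
$$
Let $\omega$ be uniformly distributed and let $\mathcal G=\{\omega:J(\theta_\omega)\le K^2\}$. As $EJ(\theta_\omega)\le\delta^2$, we have $\Pr(\mathcal G)\ge3/4$ when $\delta\le K/2$.

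Suppose that $\omega,\omega'\in\mathcal G$ differ in one coordinate. Their predictors are uniformly bounded by (6). A Taylor expansion of $\Lambda$ therefore bounds the Kullback–Leibler divergence between the two sample laws by
$$
C_0\,n\|\eta_{\theta_\omega}-\eta_{\theta_{\omega'}}\|^2\le4C_0\delta^2,
$$
with $C_0$ independent of $n$ and $P$. Fix $\delta^2=\min\{K^2/4,1/(8C_0)\}$. By Pinsker's inequality, the total variation distance between these laws is at most $1/2$.

Let $\check\omega_j$ be the sign of the $L_2(P)$ inner product of $\check\psi$ and $\Psi_av_j$, with ties broken arbitrarily. By Bessel's inequality,
$$
\|\check\psi-\Psi_a\theta_\omega\|^2\ge U:=1(\omega\in\mathcal G)\sum_jq_j1(\check\omega_j\ne\omega_j).
$$
For each $j$, with probability at least $1/2$, both $\omega$ and its neighbour in coordinate $j$ belong to $\mathcal G$. On such a pair, the average error probability of $\check\omega_j$ is at least $1/4$. Hence $EU\ge q/8$. Since $U\le q$, we have $\Pr(U>q/16)\ge1/16$. This bound must then hold conditionally on some $\omega\in\mathcal G$, which proves the theorem with $c=\delta/\sqrt{32}$. ∎

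### A.5. Proof of theorem 3

(i) We have $L_\eta\le\Sigma/n$, so (8) with $k=\lceil n^{1/(2m+1)}\rceil$ gives the first claim.

If $\|\eta_v\|=0$ and $L_{ls}(v)>0$, then lemma A.1(a) gives $r_{n,ls}^2\ge L_{ls}(v)/\{2J(v)\}$ for all $n$. Conversely, suppose that $\alpha_{ls}$ is identified, and fix $\delta>0$. We claim that $L_{ls}\le\delta\Sigma$ for all large $n$. Otherwise, for infinitely many $n$ there is $v_n$ with $J(v_n)=1$ and $L_{ls}(v_n)>\delta(1+n\|\eta_{v_n}\|^2)$. A subsequence converges weakly in $\mathcal H$, and uniformly, to some $v$. Then $\|\eta_v\|=0$ and $L_{ls}(v)\ge\delta$, a contradiction. Thus (8) gives $\limsup_n r_{n,ls}^2\le Ck\delta+k^{-2m}$. Let $\delta\to0$ and then $k\to\infty$.

(ii) Write $G_l(\mathbf x)=\sum_sv_{ls}(x_s)$. By (A5),
$$
EG_l(\mathbf X)^2\le\|\eta_v\|^2/c_0\le C\Sigma(v)/n. \tag{16}
$$
As $\Psi_{l0}v=EG_l(\mathbf X)$, lemma A.1(d) gives $r_{n,l0}^2\le C/n$. Lemma A.1(a), with $v_{l1}\equiv1$ and all other entries zero, gives the reverse bound.

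(iii) We first show that $L_{ls}\le C\Sigma/n$. For $d_2=1$ this follows from (16). For $d_2\ge2$ we use the following theorem of Acosta *et al.* (2006). If $\Omega$ is a bounded John domain and $u\in L_2(\Omega)$ has integral zero, then there is a vector field $\mathbf F\in H_0^1(\Omega)^{d_2}$ with $\operatorname{div}\mathbf F=u$ and $\|\nabla\mathbf F\|_{L_2(\Omega)}\le C_\Omega\|u\|_{L_2(\Omega)}$. The argument below parallels the usual derivation of Korn's inequality from this theorem.

Let $u(\mathbf x)$ be $v_{ls}(x_s)$ minus its average over $\Omega$. The function $u$ depends only on $x_s$, while $G_l-u$ does not depend on $x_s$. Integration by parts gives $\int_\Omega u\,\partial_{s'}F_{s'}=0$ for $s'\ne s$, and $\int_\Omega(G_l-u)\,\partial_sF_s=0$. Hence
$$
\int_\Omega u^2=\int_\Omega u\,\partial_sF_s=\int_\Omega G_l\,\partial_sF_s\le C_\Omega\|G_l\|_{L_2(\Omega)}\|u\|_{L_2(\Omega)}.
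$$
By regularity and (16), $L_{ls}(v)\le C\int_\Omega u^2\le C\Sigma(v)/n$. The upper bound now follows from (8).

For the lower bound, we use only that $X_s$ has a density bounded above and below on some interval. Divide that interval into $k=\lceil n^{1/(2m+1)}\rceil$ equal parts. On the $j$th part, place a rescaled copy $g_j$ of a fixed smooth bump, normalized so that $J(g_j)=1$. Then $Eg_j(X_s)^2\asymp k^{-2m}$ and $\{Eg_j(X_s)\}^2\le(C/k)Eg_j(X_s)^2$.

Let $v_j$ have entry $g_j$ in position $(l,s)$ and zeros elsewhere. The $v_j$ are $\Sigma$-orthogonal, with $\Sigma(v_j)\le Ck$, and $L_{ls}(v_j)\ge ck^{-2m}$ for large $n$. Put $t=\sum_j1/\Sigma(v_j)$, so that $t\ge1/C$. Inserting the normalized system in (2) gives
$$
r_{n,ls}^2\ge ck^{-2m}\,\frac{t}{1+t}\ge cn^{-2m/(2m+1)}.\qquad∎
$$

### A.6. Proof of theorem 4

Put $h=n^{-1/(2m+\gamma+2\kappa-2)}$. We must show that $r_{n,ls}^2\asymp n^{-2m/(2m+1)}+h^{2m+\gamma}$. Take $n$ so large that $2^{m+1}h\le1$.

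*Step 1 (a chain of cubes).* Let $\beta=2^{-\kappa-2}$, $u_0=1$ and $u_{i+1}=u_i-\beta u_i^\kappa$. Then $u_i\downarrow0$ and $u_{i+1}\ge7u_i/8$. Put
$$
I_i=(u_{i+1},u_i],\qquad U_i=(u_{i+2},u_i),\qquad \pi_i=u_i^\gamma|I_i|.
$$
Since $|U_i|\le2\beta u_i^\kappa<u_{i+2}^\kappa$, the cube $U_i^{d_2}$ lies in $\Omega_\kappa$. Conversely, all coordinates of a point of $\Omega_\kappa$ are within $x_s^\kappa$ of $x_s$. Hence the density of $X_s$ at $u$ is of exact order $u^\gamma$.

Let $g=v_{ls}$, and let $\bar g_i$ be its Lebesgue average over $I_i$. The coordinates of a uniform point in a cube are independent, so
$$
\int_{U_i^{d_2}}G_l^2\ge|U_i|^{d_2-1}\min_b\int_{U_i}(g-b)^2\ge c\Big\{u_i^\gamma\int_{I_i}(g-\bar g_i)^2+\pi_i(\bar g_i-\bar g_{i+1})^2\Big\}.
$$
The second inequality splits the variation of $g$ into its parts within and between $I_i$ and $I_{i+1}$, which have comparable lengths. No point lies in more than two of the cubes. Summing over $i$ and using (16),
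$$
L'(v)+\sum_i\pi_i(\bar g_i-\bar g_{i+1})^2\le C\Sigma(v)/n,\quad\text{where } L'(v)=\sum_iu_i^\gamma\int_{I_i}(g-\bar g_i)^2. \tag{17}
$$

*Step 2 (the upper bound).* We have
$$
L_{ls}(v)\le E\{g(X_s)-\bar g_0\}^2\le C\{L'(v)+L''(v)\},\quad\text{where } L''(v)=\sum_i\pi_i(\bar g_i-\bar g_0)^2.
$$
As $L'(v)\le CEg(X_s)^2$, (8) and (17) give $R(L',\Sigma)\le Cn^{-2m/(2m+1)}$.

To treat $L''$, note that $\sum_{j<i}\pi_j^{-1}\le C\int_{u_i}^1u^{-\gamma-2\kappa}\,\mathrm du$. The Cauchy–Schwarz inequality and (17) then give
$$
(\bar g_i-\bar g_0)^2\le Cn^{-1}u_i^{1-\gamma-2\kappa}\,\Sigma(v). \tag{18}
$$
When $u_i\ge h$, the right-hand side is at most $Ch^{2m-1}\Sigma(v)$.

Near the tip we extrapolate. For $k=1,\dots,m$, consider the interval $I_i$ that contains $2^kh$, and choose a point $y_k$ in its closure with $g(y_k)=\bar g_i$. Then $7/8\le y_k/(2^kh)\le8/7$. The points $y_k$ therefore lie in $[0,2^{m+1}h]$ and are at least $h$ apart.

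Interpolate $g-\bar g_0$ at these points by a polynomial of degree at most $m-1$. By Lagrange's formula and (18), its square is at most $Ch^{2m-1}\Sigma(v)$ on $[0,2^{m+1}h]$. The interpolation error has $m$ zeros, so by (7) its square obeys the same bound. Thus
$$
(\bar g_i-\bar g_0)^2\le Ch^{2m-1}\Sigma(v)\quad\text{when }u_i<h.
$$
Use this bound for $u_i<h$, and (18) for $u_i\ge h$, in lemma A.1(d). Since $\kappa>1$ and $n^{-1}h^{2-2\kappa}=h^{2m+\gamma}$,
$$
R(L'',\Sigma)\le\frac Cn\int_{h/2}^1u^{1-2\kappa}\,\mathrm du+Ch^{2m-1}h^{\gamma+1}\le Ch^{2m+\gamma}.
$$
The upper bound follows by subadditivity.

*Step 3 (the lower bound).* The bound $r_{n,ls}^2\ge cn^{-2m/(2m+1)}$ follows from the last argument in section A.5. For the other term, let $\varphi$ be a non-zero smooth function with compact support in $(1,2)$, and put $g(u)=h^{m-1/2}\varphi(u/h)$. Choose $s'\ne s$, and set $v_{ls}=g$, $v_{ls'}=-g$ and all other entries equal to zero.

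Then $J(v)\le C$. Also $Eg(X_s)^2\asymp h^{2m+\gamma}$, and the support of $g$ has probability tending to zero, so $L_{ls}(v)\asymp h^{2m+\gamma}$. The predictor $\eta_v=\{g(x_s)-g(x_{s'})\}t_l$ vanishes unless $\min(x_s,x_{s'})\le2h$. This event has probability at most $Ch^{\gamma+1}$. On it, $|x_s-x_{s'}|\le(2h)^\kappa$, and so $|\eta_v|\le Ch^{m-3/2+\kappa}$. Therefore
$$
n\|\eta_v\|^2\le Cnh^{2m+\gamma+2\kappa-2}=C.
$$
Lemma A.1(a) gives $r_{n,ls}^2\ge ch^{2m+\gamma}$. The same example has $L_{ls}(v)/\|\eta_v\|^2\ge ch^{2-2\kappa}\to\infty$, which is the failure of Stone's inequality noted in section 4.

Finally, $h^{2m+\gamma}=O(n^{-2m/(2m+1)})$ if and only if $4m(\kappa-1)\le2m+\gamma$. With $\gamma=\kappa(d_2-1)$, this is the condition $\kappa(4m+1-d_2)\le6m$. ∎
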